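# Fourth-order regularity accelerates nonconvex sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of gradient evaluations needed to sample, from a warm start, from a density $\pi\propto e^{-U}$ with Cheeger constant at least $\psi$. The potential $U$ may be nonconvex. We assume that it has $M$-Lipschitz gradient and satisfies the fourth-order infinity-norm regularity condition of Mangoubi and Vishnoi with constant $C_4$. We show that
$$\tilde O\big(\sqrt M\,\psi^{-1}+\sqrt M\,C_4^{1/4}\psi^{-2}+C_4^{1/2}\psi^{-2}\big)$$
evaluations of $U$ and $\nabla U$ suffice. The dependence on $M$ is that of accelerated optimization. The dimension, the number of directions in the regularity condition, the warmness and the accuracy enter only through logarithms.

We prove that this bound is optimal up to logarithms, among all randomized algorithms and in high dimension, when $\psi^4\log^2(e+M/\psi^2)\lesssim C_4\lesssim M\psi^2$. We also prove that the infinity norm cannot be replaced by the Euclidean norm. For $M=1$ and $\log d\lesssim\psi^{-2}\lesssim d$, sampling can require $\Omega(\psi^{-2})$ evaluations even if every derivative of order $p\ge3$ has operator norm $O_p(d^{1-p/2})$.

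The main step is a structure theorem which needs no isoperimetry. Under the two smoothness assumptions, the Hessian at a random point of $\pi$ is at least $-\tilde O(\sqrt{C_4})$ with high probability.

## 1 Introduction

Many distributions in statistics and molecular dynamics are both nonconvex and stiff, meaning that their potential curves much more sharply in some directions than in others. Stiffness forces Langevin algorithms to take short steps. For convex potentials, momentum reduces this cost by a square root. For general nonconvex potentials it cannot [22], and one would like to know which assumptions restore the speedup.

**Problem 1.** Given an oracle for $U:\mathbb R^d\to\mathbb R$ and $\nabla U$, one sample from a warm start, and $\varepsilon>0$, output a point whose law is within total variation distance $\varepsilon$ of $\pi\propto e^{-U}$.

Mangoubi and Vishnoi [17] proposed to measure the higher derivatives of $U$ in an infinity norm defined by a set of directions, such as the data vectors of a regression problem. They bounded the mixing time of the Metropolis-adjusted Langevin algorithm (MALA) in terms of the resulting constants $C_3,C_4$ and the Cheeger constant. Their bound is linear in $M$, quadratic in $\psi^{-1}$ and polynomial in $d$. It leaves open which of these costs belong to the problem, and whether the infinity norm is essential or only convenient for the analysis.

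**Our contributions.** We show that the fourth-order condition alone removes the polynomial dependence on $d$ and reduces the dependence on $M$ to $\sqrt M$ (Theorem 5.1). No convexity and no third-order condition are assumed. The reason is that, at the length scale $C_4^{-1/4}$ up to logarithms, the target is nearly Gaussian around most of its points, however stiff it is (Theorem 5.2 and Section 9).

We then prove two lower bounds. The first shows that $\sqrt M C_4^{1/4}\psi^{-2}$ is the true complexity, up to logarithms, in the range stated in the abstract (Theorem 5.3). The second shows that Euclidean operator norm bounds on higher derivatives give no dimension-free speedup (Theorem 5.4). This differs from nonconvex optimization, where they do [5].

We do not determine the complexity when $C_4\gg M\psi^2$, and we do not optimize the logarithmic factors.

## 2 Previous results

**Previous results for sampling.** The table lists warm-start bounds for nonconvex targets, without logarithms. Bounds stated in terms of a spectral gap $\lambda$ are converted using $\lambda\ge\psi^2/4$.

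| Method | Extra assumption | Number of queries |
|---|---|---|
| MALA [17] | $C_3$, $C_4$, exponential tails | $\max(C_3^{2/3}d^{1/3},d^{2/3},C_4^{1/2})\max(1,M)\,\psi^{-2}$ |
| Metropolized HMC [9] | Hessian $\gamma$-Lipschitz in Frobenius norm | $d^{1/4}(M+\gamma^{2/3})\psi^{-2}$ |
| Reflected proximal dynamics [21] | $\nabla^2U\succeq-KI$ everywhere | $d^{1/4}(\sqrt M\psi^{-1}+\sqrt{MK}\psi^{-2})$ |
| Proximal sampler [13], using [20] | none | $M\psi^{-2}(d+M\psi^{-2}+\varepsilon^{-1})^{o(1)}$ |
| This paper | $C_4$ | $\sqrt M\psi^{-1}+(\sqrt MC_4^{1/4}+C_4^{1/2})\psi^{-2}$ |

The closest upper bound is that of Yuan, Guo and Chen [21], which follows the continuous-time result of Cao, Lu and Wang [4]. It requires a global curvature bound, and our assumptions allow $K=M$. Accelerated bounds for convex potentials appear in [6, 7].

**Previous lower bounds.** Zhou and Suzuki [22] prove an $\Omega(M/\alpha)$ bound under a log-Sobolev inequality with constant $\alpha$. Such a bound does not imply one of order $\psi^{-2}$. They also show that a Lipschitz gradient alone does not permit polylogarithmic dependence on $d$. Chewi et al. [10] obtain Gaussian sampling lower bounds from trace estimation for Wishart matrices, building on Braverman et al. [3]. We use their conditioning argument in Section 10.

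**Previous results for nonconvex optimization.** With a bounded fourth derivative in operator norm, an $\epsilon$-stationary point can be found with $\tilde O(\sqrt M\epsilon^{-5/3})$ gradients in any dimension [5]. Nesterov [19] bounds the third derivative of a convex function by its second and fourth derivatives. Our inequality (3) is an averaged analogue that needs no convexity.

## 3 Algorithm

The outer loop is the proximal sampler [16, 8], run at a scale $\sigma$ that may be far larger than $M^{-1/2}$. Its conditional distributions then need not be log-concave. We sample them by approximate rejection sampling, as in [12], from a Gaussian proposal. The center of the proposal includes a randomized version of the skewness correction to the Laplace approximation (see [14]).

**Algorithm 1.** *Input:* an initial point $x$, a scale $\sigma$, and integers $\Lambda,\mathcal I$.

Repeat the following $\mathcal I$ times, with fresh standard Gaussian vectors $g,g',g'',g_j$, and then output $x$.

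1. Set $y=x+\sigma g$, $\;V(u)=U(u)+|u-y|^2/(2\sigma^2)$ and $G_0=\nabla^2V(x)$.
2. Set $\xi=G_0^{-1/2}g'$ and $s=\nabla V(x+\xi)+\nabla V(x-\xi)-2\nabla V(x)$. Set $\hat x=x-G_0^{-1}(\nabla V(x)+s)$.
3. For $j\le2\Lambda$, set $u_j=\hat x+G_0^{-1/2}g_j$ and $w_j=|g_j|^2/2-V(u_j)$. Let $\bar w$ be a median of $w_1,\dots,w_\Lambda$.
4. For $j=\Lambda+1,\dots,2\Lambda$, accept $u_j$ with probability $\min(1,e^{w_j-\bar w-1})$. Replace $x$ by the first accepted point, if there is one.
5. Replace $x$ by $x+\sigma e^{-\Lambda}g''$.

The matrix $G_0$ is never formed. Its inverse powers are applied through polynomials, and products with $G_0$ are computed by finite differences of gradients. Step 5 absorbs the resulting errors.

## 4 Assumptions and notation

### 4.1 Smoothness assumptions

Let $U\in C^4(\mathbb R^d)$ with $e^{-U}$ integrable. For unit vectors $\mathsf X_1,\dots,\mathsf X_r$, write $\|u\|_{\mathsf X}=\max_i|\mathsf X_i^\top u|$.

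**Assumption 1.** $\|\nabla^2U(x)\|_{\rm op}\le M$ for all $x$.

**Assumption 2** (the fourth-order condition of [17]). $|\nabla^4U(x)[u,u,u,u]|\le C_4\|u\|_{\mathsf X}^4$ for all $x,u$.

Adding directions preserves Assumption 2, so we include the coordinate vectors among the $\mathsf X_i$. Thus $r\ge d$ and $\|u\|_{\mathsf X}\le|u|\le\sqrt d\|u\|_{\mathsf X}$. The algorithm does not need to know the directions. Polarization gives
$$|\nabla^4U(x)[u_1,u_2,u_3,u_4]|\le11C_4\prod_i\|u_i\|_{\mathsf X}.\tag{1}$$

### 4.2 Cheeger constant and warm starts

The Cheeger constant $\psi_\pi$ is the largest number such that $\psi_\pi\inf_{a\in\mathbb R}\mathbb E_\pi|F-a|\le\mathbb E_\pi|\nabla F|$ for all bounded Lipschitz $F$. This is the functional form of the usual isoperimetric definition. A law $\mu_0$ is $\beta$-warm if $\mu_0\le\beta\pi$.

### 4.3 Other notation

A query returns $(U(x),\nabla U(x))$, and arithmetic is exact. The letters $c,C$ denote positive universal constants. For a multilinear form $S$ and $G\succ0$, we write $\|S\|_{F,G}$ for the Frobenius norm of $S$ in a $G$-orthonormal basis. This norm decreases as $G$ increases. Standard facts (F1)–(F6) are stated in the appendix.

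## 5 Main results

### 5.1 Upper bound and structure theorem

Let $L_0$ be a sufficiently large universal constant.

**Theorem 5.1 (sampling).** Suppose that Assumptions 1 and 2 hold, $0<\psi\le\psi_\pi$, and $\varepsilon\in(0,1/2)$. Set
$$L=\Big\lceil L_0+\log\big(r(1+M\psi^{-2})(1+C_4\psi^{-4})\beta/\varepsilon\big)\Big\rceil,\qquad \Lambda=L^3,$$
$$\sigma=\min\big(\psi^{-1},(L^{30}C_4)^{-1/4}\big),\qquad\mathcal I=\lceil8(\sigma\psi)^{-2}\log(\beta/\varepsilon)\rceil.$$
From any $\beta$-warm start, Algorithm 1 has total variation error at most $\varepsilon$, and its number of queries is at most
$$L^{C}\Big(\frac{\sqrt M}{\psi}+\frac{\sqrt M\,C_4^{1/4}+C_4^{1/2}}{\psi^2}\Big).$$

**Theorem 5.2 (structure).** Suppose that Assumptions 1 and 2 hold. Let $\sigma>0$, let $L\ge L_0+\log(r(1+M\sigma^2))$ be an integer, and suppose that $C_4\sigma^4\le L^{-30}$. With probability at least $1-e^{-L^3/2}$, a point $x\sim\pi$ satisfies
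$$\nabla^2U(x)\succeq-\tfrac14\sigma^{-2}I\qquad\text{and}\qquad\|\nabla^3U(x)\|_{F,\;\nabla^2U(x)+\sigma^{-2}I}\le L^{-9}.$$

### 5.2 Lower bounds

A *sampler* for a class of potentials is a randomized algorithm with total variation error at most $1/4$, for every potential in the class and every $\beta_0$-warm start. Here $\beta_0$ is a sufficiently large universal constant. We count queries in the worst case. The constants $A_p$ below depend only on $p$.

**Theorem 5.3 (optimality).** Suppose that $C\psi^4\log^2(e+M/\psi^2)\le C_4\le cM\psi^2$. In some dimension $d\le C(M/\sqrt{C_4})^{3/2}$, consider the potentials with $\psi_\pi\ge\psi$ that satisfy Assumptions 1 and 2 with $\|\cdot\|_{\mathsf X}=\|\cdot\|_\infty$. Every sampler for this class makes at least
$$c\sqrt M\,C_4^{1/4}\psi^{-2}$$
queries. This remains true if we also require $|\nabla^pU[u,\dots,u]|\le A_pC_4(C_4/M)^{(p-4)/2}\|u\|_\infty^p$ for every $p\ge5$.

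In this range Theorems 5.1 and 5.3 agree up to logarithms. The bounds for $p\ge5$ tend to zero as $M\to\infty$. So fixed positive bounds on finitely many further derivatives do not improve the rate for large $M$.

**Theorem 5.4 (operator norms do not suffice).** Let $d\ge C$ be odd and $C/d\le\psi^2\le c/\log d$. Consider the potentials with $\psi_\pi\ge\psi$, $\|\nabla^2U\|_{\rm op}\le1$, and $\|\nabla^pU\|_{\rm op}\le A_pd^{1-p/2}$ for all $p\ge3$. Every sampler for this class makes at least $c\psi^{-2}$ queries.

Up to subpolynomial factors, this equals the upper bound of [13], which uses no higher derivatives at all.

### 5.3 Applications

**Bayesian regression.** Let $U(\theta)=F_0(\theta)+\sum_{i\le k}\varphi_i(\theta^\top\mathcal X_i)$. Suppose that the data vectors have unit length, $F_0$ is quadratic with $\|\nabla^2F_0\|_{\rm op}\le k$, and $|\varphi_i''|,|\varphi_i''''|\le1$. This covers the logistic loss and the nonconvex sigmoid loss. Then $M\le2k$ and $C_4\le k$. From a warm start, $\tilde O(k^{1/2}\psi^{-1}+k^{3/4}\psi^{-2})$ queries therefore suffice, with no incoherence assumption on the data.

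**Weakly log-concave targets.** Suppose that $\pi$ is isotropic and log-concave, $M,C_4=O(1)$, and $r=\mathrm{poly}(d)$. Then $\psi_\pi\ge c/\sqrt{\log d}$ by [15]. Theorem 5.1 gives $\mathrm{polylog}(d\beta/\varepsilon)$ queries. Up to constants, this is the regime of the regression example for which [17] obtains $d^{7/6}$.

## 6 Technical overview

**Bounding the third derivative.** Translating a Gibbs measure cannot lower its mean energy. Expanding this fact to fourth order bounds the mean third derivative by the mean Hessian and $C_4$. The infinity norm lets us convert this into a Frobenius bound with only logarithmic loss.

**Passing from averages to points.** We need the Hessian to be close to its conditional mean. This would follow from the Brascamp–Lieb inequality if we already had convexity and a small third derivative. We break the circle by induction on $\sigma$. Increasing $\sigma$ weakens both properties by a constant factor, and Lemmas 8.1 and 8.2 recover the loss.

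**Proving the lower bounds.** We couple one slow coordinate to many Gaussian coordinates with a Wishart precision matrix. The mean force on the slow coordinate is a trace, which depends on the number of degrees of freedom of the matrix. A sampler must detect a small change in that number, and each query reveals little about it.

## 7 Two lemmas on third-order tensors

**Lemma 7.1.** Let $|Y_1|,\dots,|Y_r|\le1$ and $\|u\|_Y=\max_i|Y_i^\top u|$. If a symmetric trilinear form $T$ on $\mathbb R^d$ satisfies $|T[u,u,u]|\le|u|\,\|u\|_Y^2$ for all $u$, then $\|T\|_F\le C\log^2(2r)\log(2d)$.

*Proof.* Let $\Theta=\|T\|_F>0$. The quadratic form $v\mapsto\|T[v]\|_F^2$ has trace $\Theta^2$. Diagonalize it with eigenvalues in decreasing order, so that the $k$th eigenvalue is at most $\Theta^2/k$.

For $k\le d$ a power of two, let $P$ project onto the coordinates below $2k$, and let $P'$ project onto those in $[k,2k)$. For independent standard Gaussians $g,g'$, put
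$$u_1=Pg,\qquad u_2=Pg',\qquad v=P'T[u_1,u_2,\cdot],\qquad u_3=\sqrt k\,v/\Theta .$$
Then $\Theta_k^2:=\mathbb E|v|^2$ is the sum of the squared entries in the corresponding block of $T$. By symmetry, $\Theta^2\le3\sum_k\Theta_k^2$.

Each $u_j$ has $\mathbb E|u_j|^2\le2k$. Each $Y_i^\top u_j$ is a Gaussian polynomial of degree at most two with second moment at most one. For $j=3$, this is because $\mathbb E(Y_i^\top v)^2\le\|T[P'Y_i]\|_F^2\le\Theta^2/k$. By (F3), $\mathbb E\|u_j\|_Y^4\le C\log^4(2r)$. Polarization and Cauchy–Schwarz now give
$$\frac{\sqrt k\,\Theta_k^2}{\Theta}=\mathbb E\,T[u_1,u_2,u_3]\le\frac16\,\mathbb E\Big[\Big(\sum_j|u_j|\Big)\Big(\sum_j\|u_j\|_Y\Big)^2\Big]\le C\sqrt k\log^2(2r).$$
Cancel $\sqrt k$ and sum over the $O(\log 2d)$ values of $k$. ∎

**Lemma 7.2.** For fixed $T$, the function $G\mapsto\|T\|_{F,G}^2$ is convex on positive definite matrices.

*Proof.* Diagonalize the two endpoints of a segment simultaneously by congruence. Along the segment, the function is a sum of terms $T_{ijk}^2/(a_ia_ja_k)$, where the $a_i$ are positive affine functions. Each nonzero term is log-convex. ∎

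## 8 Proof of the structure theorem

Set
$$\Lambda=L^3,\qquad R=3\sqrt\Lambda,\qquad\kappa=\Lambda^{-3/2},\qquad\eta=\Lambda^{-3},\qquad\zeta=\Lambda^{-5}.$$
Let $G(x)=\nabla^2U(x)+\sigma^{-2}I$. At scale $\sigma$, call $x$

- *regular* if $G(x)\succeq\frac34\sigma^{-2}I$ and $\|\nabla^3U(x)\|_{F,G(x)}\le\eta$;
- *weakly regular* if $G(x)\succeq\frac12\sigma^{-2}I$ and $\|\nabla^3U(x)\|_{F,G(x)}\le6\eta$.

These notions are invariant under rescaling space, so in the next two lemmas we take $\sigma=1$. Then $C_4\le\zeta^2$ and $r(1+M)\le e^L$. By (1) and Taylor's theorem, $\|\nabla^3U(x)[u]\|_{\rm op}\le2M+6C_4$ for unit $u$. Hence
$$\|\nabla^3U(x)\|_F\le6e^L\quad\text{for all }x.\tag{2}$$
Let $q$ be the probability that $x\sim\pi$ is not weakly regular.

### 8.1 Bounding the negative curvature

**Lemma 8.1.** $\pi\{\lambda_{\min}(\nabla^2U)<-1/4\}\le e^{-\Lambda}+e^{CL}q$.

*Proof.* Write $H=\nabla^2U$. For a bounded vector field $w$ with two bounded derivatives, integration by parts gives the classical identity
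$$0\le\mathbb E_\pi(\operatorname{div}w-w^\top\nabla U)^2=\mathbb E_\pi\Big[\sum_{i,k}\partial_iw_k\,\partial_kw_i+w^\top Hw\Big].$$
All terms are integrable, since $\mathbb E_\pi|\nabla U|^2\le Md$.

Let $h=1/(8\Lambda)$ and $p_j=\pi\{\lambda_{\min}(H)<-jh\}$. For $1\le j\le\Lambda$, take a smooth $f:\mathbb R\to[0,1]$ that equals $0$ on $[-jh,\infty)$, equals $1$ on $(-\infty,-(j+1)h]$, and has $|f'|\le2/h$. Apply the identity to each column of $f(H)$ and sum.

In an eigenbasis of $H$ at the given point, $\partial_i(f(H))_{kl}=f[\lambda_k,\lambda_l]\,U_{ikl}$, where $f[\cdot,\cdot]$ is the divided difference [24, Ch. V]. Therefore
$$hp_{j+1}\le-\mathbb E_\pi\operatorname{tr}\big(Hf(H)^2\big)\le\mathbb E_\pi\sum_{i,k,l}U_{ikl}^2\,f[\lambda_i,\lambda_l]\,f[\lambda_k,\lambda_l].$$
The last sum vanishes unless $\lambda_{\min}(H)<-jh$.

For $a,b\ge-1/2$ we have $|f[a,b]|\le4/(h(1+a)(1+b))$. Indeed, we may assume $a<0$. The divided difference is then at most $2/h$ if $b\le1$, and at most $1/b$ if $b>1$. So the sum is at most $32h^{-2}(6\eta)^2$ at weakly regular points. Elsewhere it is at most $e^{CL}$, by (2). Thus
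$$p_{j+1}\le C\eta^2\Lambda^3p_j+e^{CL}q\le p_j/3+e^{CL}q.$$
Iterate $\Lambda$ times and note that $(\Lambda+1)h\le1/4$. ∎

### 8.2 Bounding the third derivative

Let $x\sim\pi$ and $y=x+g$, with $g$ an independent standard Gaussian. Given $y$, the law of $x$ is $\nu=\nu_y\propto e^{-V}$, where $V(x)=U(x)+|x-y|^2/2$ and $\nabla^2V=G$. Define
$$b(y)=\mathbb E_\nu\Big[(1+\|x-y\|_{\mathsf X}^4)\,\mathbf 1\{x\text{ is not weakly regular, or }\|x-y\|_{\mathsf X}>R\}\Big].$$
Independence of $x$ and $g$ and the Gaussian tail bound give $\mathbb E\,b(y)\le CL^2q+e^{-\Lambda}$.

Put $\bar x=\mathbb E_\nu x$, $\bar G=\mathbb E_\nu G$ and $T=\mathbb E_\nu\nabla^3U$. Define the remainder $\rho$ by
$$V(\bar x+z)=V(\bar x)+\nabla V(\bar x)^\top z+\tfrac12\bar G[z,z]+\tfrac16T[z,z,z]+\rho(z).$$
*Standard coordinates* are affine coordinates in which $\bar x=0$ and $\bar G=I$. A displacement keeps its norm $\|\cdot\|_{\mathsf X}$ under this change of coordinates.

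**Lemma 8.2.** If $b(y)\le e^{-2L}$, then $\bar G\succeq I/4$ and the following hold.

(a) For $\|z\|_{\mathsf X}\le10R$, each of $|\nabla\rho(z)|$, $|\nabla^2\rho(z)z|$, $\|\nabla^2\rho(z)\|_F$ and $\|\nabla^3\rho(z)\|_F$ is at most $\zeta$, in both the original and the standard coordinates.

(b) $\|T\|_{F,\bar G}\le C\Lambda^{-4}$.

(c) The convex set $\Omega=\{x:\|x-y\|_{\mathsf X}\le R,\ \|T[x-\bar x]\|_{F,\bar G}\le\kappa\}$ has $\nu(\Omega)\ge1-b(y)-e^{-\Lambda}$.

*Proof.* Write $b=b(y)$. We have $\bar G\succeq(\frac12(1-b)-Mb)I\succeq I/4$. Also $\mathbb E_\nu\|x-y\|_{\mathsf X}^4\le R^4+1$, so $\|\bar x-y\|_{\mathsf X}\le2R$.

*(a)* For a $p$-linear form $S$, let $[S]$ be its supremum over arguments with $\|u_i\|_{\mathsf X}\le1$. By (1),
$$[\nabla^3\rho(z)]\le11C_4\,\mathbb E_\nu\|\bar x+z-x\|_{\mathsf X}\le C\zeta^2R.$$
Expand $G$ around $\bar x$ and average. The linear term vanishes, so $[\nabla^2\rho(0)]=[G(\bar x)-\bar G]\le C\zeta^2R^2$. Since $\nabla\rho(0)=0$, integration gives $[\nabla^p\rho(z)]\le C\zeta^2R^{4-p}$ for $p=1,2,3$. It follows that $[\nabla^2\rho(z)z]\le C\zeta^2R^3$.

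For independent standard Gaussians, $\|S\|_F^2=\mathbb E\,S[g_1,\dots,g_p]^2\le[S]^2R^{2p}$. So all four quantities are at most $C\zeta^2R^4\le\zeta/8$. Passing to standard coordinates costs a factor of at most $8$.

*(b)* For every $u$, $\mathbb E_\nu e^{V(x)-V(x+u)}=1$. Jensen's inequality, Taylor's theorem and $\mathbb E_\nu\nabla V=0$ give
$$0\le\mathbb E_\nu[V(x+u)-V(x)]\le\tfrac12\bar G[u,u]+\tfrac16T[u,u,u]+\tfrac1{24}C_4\|u\|_{\mathsf X}^4.$$
This holds for every real multiple of $u$. Taking the discriminant,
$$T[u,u,u]^2\le3C_4\,\bar G[u,u]\,\|u\|_{\mathsf X}^4.\tag{3}$$
In standard coordinates, $\|\cdot\|_{\mathsf X}$ is defined by vectors of length at most $2$. Lemma 7.1 gives $\|T\|_{F,\bar G}\le C\zeta L^3=C\Lambda^{-4}$.

*(c)* Let $A(x)=\bar G+T[x-\bar x]$. In the original coordinates, define
$$\Omega_0=\{x:\ \|x-y\|_{\mathsf X}\le R,\ \ A(x)\succeq I/3,\ \ \|T\|_{F,A(x)}\le7\eta\}.$$
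This set is convex by Lemma 7.2. By (a), it contains every weakly regular point with $\|x-y\|_{\mathsf X}\le R$, so $\nu(\Omega_0)\ge1-b$. Again by (a), $G(x)\succeq A(x)/2\succ0$ on $\Omega_0$.

Now pass to standard coordinates and let $F(x)=(I+A(x))^{-1}$ on $\Omega_0$. Its derivative along $u$ is $-F\,T[u]\,F$, and $\|FA^{1/2}\|_{\rm op}\le1/2$. Hence
$$\sum_{i,j}\nabla F_{ij}^\top G^{-1}\nabla F_{ij}\le\tfrac18\|T\|_{F,A(x)}^2\le7\eta^2.$$
Let $F_*$ be the mean of $F$ under $\nu(\cdot\mid\Omega_0)$. Apply (F1) first to the entries of $F$, and then to the function $\|F-F_*\|_F$. This yields a set $\Omega_1\subseteq\Omega_0$ with $\nu(\Omega_1)\ge1-b-e^{-\Lambda}$ on which $\|F-F_*\|_F\le C\eta\Lambda$.

We have $\mathbb E_\nu G=I$, $\|G\|_F\le4e^L$ everywhere, and $\nu(\Omega_1^c)\le2e^{-2L}$. Together with (a), this shows that the average of $A$ over $\Omega_1$ is within $C\zeta$ of $I$ in Frobenius norm. By operator convexity of the inverse, the average of $F$ over $\Omega_1$ is at least $0.4I$. Thus $F\succeq I/3$ throughout $\Omega_1$. For $x,x'\in\Omega_1$ we get
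$$\|A(x)-A(x')\|_F\le9\|F(x)-F(x')\|_F\le C\eta\Lambda.$$
Averaging over $x'$ gives $\|A(x)-I\|_F\le C\eta\Lambda\le\kappa$. So $\Omega_1\subseteq\Omega$. ∎

### 8.3 Induction on the scale

*Proof of Theorem 5.2.* Suppose that $b(y)\le e^{-2L}$ and $x\in\Omega$. Lemma 8.2 gives $G(x)\succeq\bar G/2$ and $\|\nabla^3U(x)\|_{F,G(x)}\le C\Lambda^{-4}\le\eta$. Apply Markov's inequality to $b(y)$ and add the bound of Lemma 8.1. We obtain
$$\pi\{x\text{ is not regular}\}\le e^{CL}(q+e^{-\Lambda}).\tag{4}$$

The hypotheses of the theorem hold, with the same $L$, at every scale $\sigma_j=2^{-j/2}\sigma$. A point that is regular at scale $\sigma_{j+1}$ is weakly regular at scale $\sigma_j$. Indeed, its Hessian satisfies $H\succeq-\frac12\sigma_j^{-2}I$, so $H+2\sigma_j^{-2}I\preceq3(H+\sigma_j^{-2}I)$, and $3^{3/2}<6$.

Let $q_j$ be the probability of not being regular at scale $\sigma_j$. By (4), $q_j\le e^{CL}(q_{j+1}+e^{-\Lambda})$. By Assumption 1 and (2), $q_J=0$ for some $J\le CL$. Hence $q_0\le e^{CL^2-L^3}\le e^{-L^3/2}$. ∎

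## 9 Proof of the main theorem for sampling

The parameters of Theorem 5.1 satisfy the hypotheses of Theorem 5.2. We again rescale to $\sigma=1$. An event is *overwhelming* if its probability is at least $1-e^{-c\Lambda}$.

**Lemma 9.1.** Let $x\sim\pi$ and $y=x+g$. With overwhelming probability over $(x,y)$, the output of Steps 2–4, computed with exact matrix functions, has law within $e^{-c\Lambda}$ of $\nu_y$ in total variation.

*Proof.* Theorem 5.2 gives $q\le e^{-\Lambda/2}$, so $b(y)\le e^{-\Lambda/4}$ with overwhelming probability. Fix such a $y$ and use standard coordinates.

Let $\nu_1=\nu(\cdot\mid\Omega)$. On $\Omega$ we have $\|G-I\|_F\le2\kappa$, so $\nu_1$ is $\frac12$-strongly log-concave. Moreover $\nu(\Omega^c)\le2e^{-\Lambda/4}$ and $\mathbb E_\nu|z|^4\le e^{CL}$. In particular $|\mathbb E_{\nu_1}z|\le e^{-c\Lambda}$.

*The conditional law is nearly Gaussian.* Let $D(z)=\nabla V(z)-z$. This field has $\nu$-mean zero and is $e^{CL}$-Lipschitz. On $\Omega$, its Jacobian has Frobenius norm at most $2\kappa$. Use (F2) on $\Omega$ and Cauchy–Schwarz on $\Omega^c$ to get
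$$\mathbb E_\nu|D|^2\le\mathbb E_\nu|D-\mathbb E_{\nu_1}D|^2\le C\kappa^2.$$
By (F3) and (F2), respectively,
$$\|\nu-N(0,I)\|_{\rm TV}\le C\kappa,\qquad\|D\|_{L^\Lambda(\nu_1)}\le C\sqrt\Lambda\,\kappa.\tag{5}$$

*The center is accurate.* Let $\tau=\sum_iT[e_i,e_i,\cdot]$. This vector can be large, which is why Step 2 needs the correction $s$.

Under $N(0,I)$, $\mathbb E|T[z,z]-\tau|^2=2\|T\|_F^2\le\kappa^2$. On $\Omega$, the map $z\mapsto T[z,z]$ has Jacobian of Frobenius norm at most $2\kappa$. So its total variance under $\nu_1$ is at most $C\kappa^2$. By (5) and Chebyshev's inequality, its $\nu_1$-mean is within $C\kappa$ of $\tau$.

The current point $z_0$ has law $\nu$. By (F2) and (5), with overwhelming probability
$$z_0\in\Omega,\qquad|D(z_0)|+|T[z_0,z_0]-\tau|\le C\sqrt\Lambda\,\kappa.$$
Fix such a $z_0$, so that $\|G_0-I\|_F\le2\kappa$.

The vector $\xi$ has law $N(0,G_0^{-1})$. The mean of $T[\xi,\xi]$ is within $\|T\|_F\|G_0^{-1}-I\|_F$ of $\tau$, and its total variance is at most $C\|T\|_F^2$. By (F3), with overwhelming probability $\|\xi\|_{\mathsf X}\le3R$ and $|T[\xi,\xi]-\tau|\le\kappa$. Lemma 8.2(a) then gives $|s-T[\xi,\xi]|\le4\zeta$. The center $\hat z$ computed in Step 2 satisfies
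$$G_0\hat z=G_0z_0-\nabla V(z_0)-s=T[z_0,z_0]-s+\nabla^2\rho(z_0)z_0-D(z_0).$$
The two copies of $\tau$ cancel, leaving $|\hat z|\le C\sqrt\Lambda\,\kappa$.

*Rejection sampling succeeds.* Fix such a $\xi$. By (5) and (F3), the proposal law $\gamma=N(\hat z,G_0^{-1})$ is within $1/20$ of $\nu$ in total variation. The weight of a proposal $z$ is
$$w(z)=\tfrac12G_0[z-\hat z,z-\hat z]-V(z),$$
and $\nu\propto e^w\gamma$. Its gradient $(G_0-I)z-G_0\hat z-D(z)$ has $L^\Lambda(\nu_1)$ norm at most $C\sqrt\Lambda\kappa$, by (F2) and (5).

Put $w_*=\mathbb E_{\nu_1}w$. Then (F2) gives $\|w-w_*\|_{L^\Lambda(\nu_1)}\le C\Lambda\kappa=C\Lambda^{-1/2}$. Thus $E=\{|w-w_*|\le1/2\}$ is overwhelming under $\nu$, and $\gamma(E)\ge0.9$. It follows that $|\bar w-w_*|\le1/2$ with overwhelming probability.

On this event, each trial is accepted with probability at least $0.9e^{-2}$. So some trial is accepted with overwhelming probability. The unnormalized law of an accepted point is $\gamma\min(1,e^{w-\bar w-1})$. This is at most a fixed multiple of $\nu$, with equality on $E$. Its normalization is therefore within $\nu(E^c)$ of $\nu$. ∎

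*Proof of Theorem 5.1.* **Implementing an iteration.** Return to the original coordinates, still with $\sigma=1$. With overwhelming probability, $G_0$ has spectrum in $[1/2,1+M]$, and all displacements and gradients of $V$ in Steps 2–4 have norm at most $e^{CL}$.

By (F5), polynomials of degree $O(\Lambda\sqrt{1+M})$ approximate $G_0^{-1/2}$ and $G_0^{-1}$ to within $e^{-4\Lambda}$. Compute each product $G_0v$ as $(\nabla V(x+hv)-\nabla V(x))/h$. By (2), its error is at most $3e^Lh|v|^2$. We can therefore choose $h$ so small that all computed points and weights are within $e^{-3\Lambda}$ of their exact values.

Couple the exact and implemented steps using the same randomness. With overwhelming probability they accept the same index. After Step 5, their laws differ by at most $e^{-c\Lambda}$ in total variation. Step 5 changes $\nu_y$ itself by at most $e^{-\Lambda}\sqrt{d(1+M)}$, because a translation by $u$ costs relative entropy at most $(1+M)|u|^2/2$.

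Undoing the rescaling, an iteration uses $O(\Lambda^2\sqrt{1+M\sigma^2})$ queries. Its error relative to an exact proximal step, averaged over $x\sim\pi$, is at most $e^{-c\Lambda}$.

**Summing the errors.** The exact proximal chain remains $\beta$-warm. So replacing its $\mathcal I$ steps by implemented steps costs at most $\mathcal I\beta e^{-c\Lambda}\le\varepsilon/2$. By (F4), its final $\chi^2$ divergence is at most $\beta(1+\sigma^2\psi^2/4)^{-2\mathcal I}\le\varepsilon^2$. This contributes at most $\varepsilon/2$ in total variation.

The number of queries is at most $L^C(\sigma^{-2}+\sqrt M\sigma^{-1})\psi^{-2}$. Substitute the value of $\sigma$ and use $\psi^2\le4M$, from (F4). ∎

## 10 Proof of the lower bounds

### 10.1 The construction

We fix a large constant $B$, and then a larger integer constant $C_*$. Take integers $\ell\ge2$ and $m$, and reals $\varrho\ge4$ and $N$, such that
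$$n=m\ell,\qquad m\ge C_*\max(N,\ell),\qquad N\ge C_*\log n.\tag{6}$$
Let $\Delta=\lceil B\sqrt{m/N}\rceil\le m$. For a hidden bit $\theta\in\{0,1\}$, let $W$ be an $n\times n$ Wishart matrix with $n+m+\theta\Delta$ degrees of freedom. Write $x=(a,z)\in\mathbb R^m\times\mathbb R^{n-m}$, and define $A$ by
$$x^\top Ax=|a|^2+\tfrac1m\,(a,\sqrt\ell z)^\top W(a,\sqrt\ell z).$$
By (F6), with probability at least $0.999$ the spectrum of $W$ lies in $[m/(16\ell),9n]$. In that case $I/16\preceq A\preceq10\ell^2I$.

Also by (F6), the Schur complement of $A$ on the $a$ coordinates is $I+Z_\theta$. Here $mZ_\theta$ is an $m\times m$ Wishart matrix with $2m+\theta\Delta$ degrees of freedom. For $|s|\le1/2$, set
$$\phi(s)=\tfrac12\log\det((1+s)I+Z_\theta),\qquad\Phi_\theta(s)=\mathbb E\,\phi(s).$$

Fix a smooth function $\chi$ on $[0,\infty)$ with $0\le\chi(s)\le s$, equal to $s$ on $[0,1]$ and constant on $[2,\infty)$. Put
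$$S(a)=\varrho^2m\,\chi\big(|a|^2/(\varrho^2m)\big),\qquad f(t)=c_0\tanh(t/\sqrt m).$$
Choose the universal constant $c_0\le1/2$ so that $c_0\|\nabla^2S\|_{\rm op}\le1/16$. Our potential on $\mathbb R^{1+n}$ is
$$U(t,x)=\tfrac12x^\top Ax+\frac{t^2}{2N}+h(t,a),\qquad h(t,a)=\tfrac12f(t)S(a)-\Phi_0(f(t)).$$

The function $h$ does not depend on $W$ or $\theta$. Hence a query to $U$ costs one product with $W$. Since $|\Phi_0^{(p)}|\le A_pm$, the chain rule gives, after enlarging $A_p$,
$$|\nabla^ph[u,\dots,u]|\le A_p\,\varrho^2m\Big(\frac{|u_t|}{\sqrt m}+\frac{|u_a|}{\varrho\sqrt m}\Big)^p\qquad(p\ge1).\tag{7}$$

### 10.2 The slow coordinate and the Cheeger constant

Let $\pi_t$ be the conditional law of $x$ given $t$. Let $\gamma_t$ be the Gaussian law obtained from $\pi_t$ by replacing $S(a)$ with $|a|^2$. Conditioning either law on $\mathcal K=\{|a|^2\le16m\}$ gives the same law $\pi_t^0$. Define $\mu_0$ by drawing $t$ uniformly from $[-\sqrt N,\sqrt N]$ and then $x\sim\pi_t^0$.

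**Lemma 10.1.** There is a threshold $t_*$, independent of $W$ and $\theta$, such that for each $\theta$ the following hold with probability at least $0.99$.

(a) $I/16\preceq A\preceq10\ell^2I$.

(b) $|\pi\{t>t_*\}-\theta|\le0.01$.

(c) $\psi_\pi\ge c/\sqrt N$, and $\mu_0$ is $\beta_0$-warm.

*Proof.* Work on the event in (a), where each $\pi_t$ is $\frac1{32}$-strongly log-concave.

*The cutoff changes little.* Under $\gamma_t$, the covariance of $a$ is at most $2I$, so $\gamma_t(\mathcal K)\ge7/8$. Consider the ratio of the normalizing integrals of $\pi_t$ and $\gamma_t$. It is at least $7/8$, and it is at most $1$ if $f(t)\le0$. If $f(t)>0$, the covariance of $a$ is at most $I$, and the ratio is at most
$$1+\mathbb E_{\gamma_t}\big[e^{|a|^2/4}\mathbf 1_{\mathcal K^c}\big]\le1+e^{-2m}\,\mathbb E_{\gamma_t}e^{3|a|^2/8}\le1+e^{-2m}2^m\le2.$$
In particular $\pi_t^0\le3\pi_t$.

*The marginal of $t$.* Write $Z_\theta=Y^\top Y/m$ with $Y$ standard Gaussian. The quantity $\phi'(s)=\frac12\operatorname{tr}((1+s)I+Z_\theta)^{-1}$ is a sum over the $m$ singular values of $Y$ of a $Cm^{-1/2}$-Lipschitz function. So it is $C$-Lipschitz in $Y$ for the Frobenius norm. By (F3),
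$$\mathbb E\int_{-1/2}^{1/2}|\phi'-\Phi_\theta'|\,ds\le C.$$
Hence, except with probability $0.001$, the marginal density of $t$ is within a universal factor $C'$, independent of $B$, of
$$p_\theta(t)\propto\exp\big(-t^2/(2N)+\theta\Psi(t)\big),\qquad\Psi=(\Phi_0-\Phi_1)\circ f.$$

Couple $Z_1$ with $Z_0$ by adding $\Delta$ rows to $Y$. The difference of their resolvents has rank at most $\Delta$ and norm at most $2$. Its trace is at least $\operatorname{tr}(Z_1-Z_0)/(3/2+\|Z_1\|_{\rm op})^2$, which has expectation at least $c\Delta$ by (F6). Therefore $c\Delta\le\Phi_0'-\Phi_1'\le\Delta$. It follows that $0\le\sqrt N\Psi'\le CB$ everywhere, and $\sqrt N\Psi'\ge B':=cB$ on $|t|\le\sqrt m$.

Use the variable $v=t/\sqrt N$, and take $C_*\ge B'^2$. The log-density of $p_1$ then has slope at least $B'/2$ on $v\le B'/2$. Thus $p_1\{v\le B'/4\}\le e^{-B'^2/8}$, while $p_0\{v>B'/4\}\le e^{-B'^2/32}$. For $B$ large, this proves (b) with $t_*=B'\sqrt N/4$. From now on $B$ is fixed.

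In the variable $v$, each $p_\theta$ is a standard Gaussian tilted by a $C$-Lipschitz function. Its density is bounded below on $[-1,1]$, which proves that $\mu_0$ is warm. Each of its tails away from the origin is at most a constant times its density. Integrating from the origin gives, for Lipschitz $k$,
$$\mathbb E_\pi|k(t)-k(0)|\le C\sqrt N\,\mathbb E_\pi|k'(t)|.\tag{8}$$

*The Cheeger constant.* For bounded Lipschitz $F$, let $k(t)=\mathbb E_{\pi_t^0}F(t,\cdot)$. By (F2) and $\pi_t^0\le3\pi_t$,
$$\mathbb E_{\pi_t}|F-k(t)|\le C\,\mathbb E_{\pi_t}|\nabla F|.$$
Moreover,
$$k'(t)=\mathbb E_{\pi_t^0}\partial_tF-\operatorname{Cov}_{\pi_t^0}\big(F,\tfrac12f'(t)|a|^2\big).$$
The second argument of the covariance is $2$-Lipschitz on $\mathcal K$. So (F2) gives $|k'(t)|\le C\,\mathbb E_{\pi_t}|\nabla F|$. Combining these bounds with (8) yields $\mathbb E_\pi|F-k(0)|\le C\sqrt N\,\mathbb E_\pi|\nabla F|$. ∎

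### 10.3 Bounding the information in a query

**Lemma 10.2.** Under (6), any sampler for the potentials satisfying the conclusions of Lemma 10.1 makes at least $cN\ell$ queries.

*Proof.* We turn a sampler with $Q$ queries into a test for $\theta$.

The precision matrix of $\gamma_t$ has spectrum in $[1/32,11\ell^2]$. By (F3) and (F5), we can simulate $\gamma_t$ to any constant accuracy using $O(\ell\log n)$ products with $W$. A constant number of attempts then simulates $\mu_0$ to accuracy $0.01$.

Run the sampler from this start, stopping it after $Q$ queries, and report whether its output has $t>t_*$. Under either hypothesis, the test errs with probability at most $0.28$. It uses $Q'=Q+O(\ell\log n)$ products.

Suppose that $Q'\le n/2$. By the Bartlett decomposition in (F6), the first product reveals one $\chi^2$ variable and an independent Gaussian vector whose law does not depend on $\theta$. What remains is an independent Wishart matrix, with dimension and degrees of freedom reduced by one. Later products with $W$ are equivalent to products with this matrix.

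Inductively, the only information about $\theta$ in each answer is a $\chi^2_{j+\theta\Delta}$ variable with $j\ge n/2$. The relative entropy between the two possible laws is at most $C\Delta^2/n$, since $(\log\Gamma)''(s)\le2/s$ for $s\ge1$. The chain rule and Pinsker's inequality force $Q'\ge cn/\Delta^2\ge cN\ell$.

If $Q'>n/2$, the same bound holds because $m\ge N$. Finally, $N\ge C_*\log n$ absorbs the cost of simulating the start. ∎

### 10.4 Choosing the parameters

*Proof of Theorem 5.3.* Take $m=C_*\ell^2$ and $\varrho=\sqrt m$. By (7), $\|\nabla^2U\|_{\rm op}\le C''\ell^2$. Since $|u_a|\le\sqrt m\|u\|_\infty$, (7) also gives
$$|\nabla^pU[u,\dots,u]|\le2^pA_p\,m^{2-p/2}\|u\|_\infty^p\qquad(p\ge3).$$
So Assumption 2 holds with a universal constant, which we may take to be $C''$.

The theorem is invariant under rescaling space, so assume $C_4=C''$. Choose $\ell=\lfloor\sqrt{M/C''}\rfloor$. Choose $N=c'\psi^{-2}$, with $c'$ small enough that Lemma 10.1 gives $\psi_\pi\ge\psi$.

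The upper bound on $C_4$ in the theorem gives $N\le\ell^2$, and the lower bound gives $N\ge C_*\log n$. Thus (6) holds. Lemma 10.2 gives $c\sqrt M\psi^{-2}$ queries in dimension $n+1=O(M^{3/2})$. The bounds for $p\ge5$ follow from $m\asymp M$. ∎

*Proof of Theorem 5.4.* Take $\ell=2$, $\varrho=4$, $m=(d-1)/2$ and $N=c'\psi^{-2}$. The assumed range of $\psi$ gives (6). By (7), $\|\nabla^2U\|_{\rm op}\le C$ and $\|\nabla^pU\|_{\rm op}=O_p(d^{1-p/2})$ for $p\ge3$. Rescale space by a constant so that $M=1$, and apply Lemmas 10.1 and 10.2. ∎

## Appendix: Standard facts

**(F1) Brascamp–Lieb** [2, 1]. Let $\mu\propto e^{-V}$ on a convex set where $\nabla^2V\succ0$, and put $\mathsf G(f)=\nabla f^\top(\nabla^2V)^{-1}\nabla f$. Then $\operatorname{Var}_\mu f\le\mathbb E_\mu\mathsf G(f)$. If $\mathsf G(f)\le a^2$ everywhere, then $\mu\{|f-\mathbb Ef|>Cas\}\le e^{-s}$ for $s\ge1$.

**(F2) Strong log-concavity** [1, 23]. Suppose in addition that $\nabla^2V\succeq\alpha I$. Then, for $q\ge1$,
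$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/\alpha}\,\|\nabla f\|_{L^q},\qquad|\operatorname{Cov}(f,k)|\le\alpha^{-1}\sup|\nabla k|\;\mathbb E|\nabla f|.$$
For vector-valued $F$, apply the first inequality to each coordinate with $q=2$, and then to $|F-\mathbb EF|$. This gives $\|F-\mathbb EF\|_{L^q}\le C\sqrt{q/\alpha}\,\sup\|\nabla F\|_F$.

**(F3) Gaussian inequalities** [1].

- An $a$-Lipschitz function of a standard Gaussian has variance at most $a^2$.
- A vector-valued Gaussian polynomial $P$ of degree at most two satisfies $\|P\|_{L^q}\le q\|P\|_{L^2}$ for $q\ge2$.
- If $\nu\propto e^{-V}$, the log-Sobolev and Pinsker inequalities give $\|\nu-N(0,I)\|_{\rm TV}^2\le\frac14\mathbb E_\nu|\nabla V(z)-z|^2$. In particular, $\|N(v,G^{-1})-N(0,I)\|_{\rm TV}\le C(|v|+\|G-I\|_F)$ when $G\succeq I/2$.

**(F4) Spectral gap.** Under Assumption 1, the Poincaré spectral gap $\lambda$ of $\pi$ satisfies $\psi_\pi^2/4\le\lambda\le M$ [1, 13]. An exact proximal step at any scale $\sigma$ multiplies $\chi^2(\cdot\,\|\,\pi)$ by at most $(1+\lambda\sigma^2)^{-2}$ [8, Thm. 4].

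**(F5) Polynomial approximation** [25, Ch. 8]. On $[a,b]\subset(0,\infty)$, the functions $s^{-1/2}$ and $s^{-1}$ have polynomial approximations of relative error $\delta<1/2$ and degree $O(\sqrt{b/a}\,\log(b/(a\delta)))$.

**(F6) Wishart matrices** [11, 18]. Let $Y$ be a $k\times n$ standard Gaussian matrix with $k\ge n$. Then $W=Y^\top Y$ is Wishart with $k$ degrees of freedom.

- With probability at least $1-2e^{-s^2/2}$, all singular values of $Y$ are within $\sqrt n+s$ of $\sqrt k$.
- The Schur complement of $W$ on $m$ coordinates is Wishart with $k-n+m$ degrees of freedom.
- In any fixed orthonormal basis,
$$W=\begin{pmatrix}\omega&\sqrt\omega\,g^\top\\ \sqrt\omega\,g&gg^\top+W'\end{pmatrix},$$
where $\omega\sim\chi^2_k$, $g\sim N(0,I_{n-1})$, and $W'$ is Wishart with $k-1$ degrees of freedom, all independent.
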